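\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tf}{\widetilde{f}}

\begin{document}
\begin{center}
{\Large\bf A short proof of the validity of linear screening\\[1mm] for high-dimensional computer experiments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}\noindent{\bf Abstract}\quad
We give a short, self-contained proof of the linear screening theorem of Li, Chen, and Xiong. The theorem says that when linear models of a given size are fitted to a nearly sparse nonlinear simulator, every model containing all the active inputs fits better than every model omitting one. The proof expands one square around the best linear approximation and applies the Cauchy--Schwarz inequality. It uses no formula or error bound for the least squares estimators. It also needs weaker assumptions, gives a finite-sample margin, and covers random designs with a growing model size.

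\vspace{5mm}\noindent{\bf KEY WORDS:} Basic inequality, best linear approximation, best subset regression, discrepancy, variable screening.

\section{Introduction}

An expensive computer simulator may have more inputs than there are affordable runs. Often only a few inputs matter, and the first task is to find a small set that contains them. Screening methods for computer experiments go back at least to Morris (1991); see Santner, Williams, and Notz (2018) for an account.

For regression with more variables than observations, Fan and Lv (2008) introduced screening by marginal correlations. Xiong (2014) showed that, in a sparse linear model, the subsets containing the true submodel asymptotically fit better than all other subsets of the same size. Xu and Chen (2014) and Guo, Zhu, and Fan (2020) obtained related guarantees for $\ell_0$-constrained fitting. B\"uhlmann and van de Geer (2015) related the support of a nonlinear regression function to that of its linear projection.

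Li, Chen, and Xiong (2020), hereafter LCX, extended Xiong's ordering of subsets to deterministic nonlinear simulators. This is their main result, Theorem 2. Their argument, the only one we know of, rests on seven lemmas. It inverts the population moment matrix, controls the inverse of the sample moment matrix by eigenvalue perturbation, and bounds the error of each least squares estimator. It then approximates each residual sum of squares by an integral, and finally compares the integrals.

This paper proves the theorem without these steps. Let $f$ be the simulator and $g$ its best linear approximation (BLA) in the active inputs. A model containing those inputs fits at least as well as $g$. For any competing linear function $h$,
\begin{equation}\label{eq:square}
(f-h)^2-(f-g)^2=d^2+2(f-g)d,\qquad d=g-h.
\end{equation}
If $h$ omits an active input, then $d$ has a large coefficient. Since $f-g$ is almost orthogonal to $d$, the average of \eqref{eq:square} over the design is positive.

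The ingredients are standard. The expansion \eqref{eq:square} underlies the basic inequality for least squares, which Raskutti, Wainwright, and Yu (2011) used under an $\ell_0$ constraint. Bounding a quadratic form on sparse vectors through its entries is the coherence argument, as in Donoho, Elad, and Temlyakov (2006). The Koksma--Hlawka inequality was applied to sample moments by LCX, and to polynomial least squares by Migliorati and Nobile (2015). Our contribution is to show that these tools give the whole theorem in about a page.

Section 2 describes the BLA in an orthonormal basis. Section 3 states the theorem of LCX, a finite-sample strengthening, and the version for random designs. Section 4 treats other basis functions, and Section 5 compares the two proofs. The Appendix contains the remaining definitions and the proofs.

\section{Best linear approximation in an orthonormal basis}

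Let $f=f_n\in C[0,1]^p$ be observed at the rows $\bx_1,\ldots,\bx_n\in[0,1)^p$ of a design $\X$, with outputs $y_i=f(\bx_i)$. For a function $w$ on $[0,1]^p$, write
\[
I(w)=\int_{[0,1]^p}w(\bx)\,d\bx,\qquad Q(w)=\frac1n\sum_{i=1}^n w(\bx_i),\qquad L(w)=Q(w)-I(w),
\]
and $\|w\|=I(w^2)^{1/2}$. The active set is $\A_0=\{1,\ldots,p_0\}$, where $1\le p_0<p$. Both $p$ and $p_0$ may depend on $n$. Our assumptions are those of LCX, with the same numbers.

\begin{assumption}\label{as:1}
For some continuous function $\tf=\tf_n$ of $x_1,\ldots,x_{p_0}$ and some $\eta_n>0$, we have $\sup|f-\tf|<\eta_n$. For a constant $\tau>0$, we have $|I(x_jf)-I(f)/2|>\tau$ whenever $j\in\A_0$.
\end{assumption}

The functions
\[
u_0=1,\qquad u_j=\sqrt3\,(2x_j-1),\quad j=1,\ldots,p,
\]
are orthonormal in $L^2[0,1]^p$. Put $a_j=I(fu_j)$. The BLA of $f$ in the inputs indexed by $\A$ is then $g_\A=a_0+\sum_{j\in\A}a_ju_j$. Set
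\[
g=g_{\A_0},\qquad s=\sqrt{12}\,\tau,\qquad C_{2n}=\max|f|.
\]
The following form of Theorem 1 of LCX is all that we need about the BLA.

\begin{theorem}\label{th:bla}
Assumption \ref{as:1} implies
\[
\min_{j\in\A_0}|a_j|>s,\qquad \sum_{j>p_0}a_j^2\le\eta_n^2,\qquad s<\|g\|\le C_{2n}.
\]
\end{theorem}

\section{Validity of linear screening}

Let $M$ be the number of inputs to be retained, with $p_0\le M<p$. It may depend on $n$. Let $\UU_0$ be the family of $M$-subsets of $\{1,\ldots,p\}$ that contain $\A_0$, and $\UU_1$ the family of all other $M$-subsets. Define
\[
R(\A)=\min_h Q\big((f-h)^2\big),\qquad G_n=\min_{\A\in\UU_1}R(\A)-\max_{\A\in\UU_0}R(\A),
\]
where $h$ ranges over the affine functions of $x_j$, $j\in\A$. Thus $nR(\A)$ is the residual sum of squares of the least squares fit on $\A$ with an intercept. The goal is to show that $G_n>0$.

The Hardy--Krause variation $V_{HK}$ and the $L_\infty$ discrepancy $\delta(\X_\A)$ of the columns indexed by $\A$ are recalled in Appendix A. Let $\Delta_{2,n}$ be the largest discrepancy of a pair of columns. For $m\ge0$, let $\Delta_{p_0+m,n}$ be the largest $\delta(\X_\A)$ over the sets $\A$ formed by $\A_0$ and $m$ further indices, or zero if there are no such sets. As in LCX, the subscripts $2$ and $p_0+m$ are distinct labels. Put
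\[
C_{1n}=\max\big\{V_{HK}(\tf),V_{HK}(x_1\tf),\ldots,V_{HK}(x_p\tf)\big\},\qquad K_m=(m+1)^2(9m+1).
\]

\begin{assumption}\label{as:2}
$V_{HK}(\tf_n)$ is finite for every $n$.
\end{assumption}

\begin{assumption}\label{as:3}
For some constant $\alpha\in(0,1)$ and all large $n$, $3K_M\Delta_{2,n}<\alpha$.
\end{assumption}

The next quantities are needed only to state the last assumption in its original form:
\begin{align*}
C_{3n}&=\max|\tf-g|,\qquad C_{4n}=\max_{\A\in\UU_1}\max|\tf-g_\A|,\\
V_{1n}&=V_{HK}(\tf-g),\qquad V_{2n}=\max_{\A\in\UU_1}V_{HK}(\tf-g_\A),\\
\zeta_{1n}&=2K_{p_0}\eta_n+K_{p_0}C_{1n}\Delta_{p_0,n}+3K_{p_0}^2C_{2n}\Delta_{2,n}/(1-\alpha),\\
\zeta_{2n}&=2K_M\eta_n+K_MC_{1n}\Delta_{p_0+1,n}+3K_M^2C_{2n}\Delta_{2,n}/(1-\alpha),\\
\rho_{1n}&=\big\{1+2(p_0+1)^{-1/2}\big\}\zeta_{1n}^2+2(C_{3n}+\eta_n)\zeta_{1n},\\
\rho_{2n}&=\big\{1+2(M+1)^{-1/2}\big\}\zeta_{2n}^2+2(C_{4n}+\eta_n)\zeta_{2n}.
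\end{align*}

\begin{assumption}\label{as:4}
For some constant $D>0$ and all large $n$,
\begin{multline*}
12\tau^2>D+12(M-p_0+1)\eta_n^2+4\eta_n^2+4\eta_n(C_{3n}+C_{4n})\\
+\Delta_{p_0,n}V_{1n}+\Delta_{p_0+M-1,n}V_{2n}+\rho_{1n}+\rho_{2n}.
\end{multline*}
\end{assumption}

\begin{theorem}[Theorem 2 of LCX]\label{th:main}
If Assumptions \ref{as:1}--\ref{as:4} hold, then for all large $n$,
\[
\max_{\A\in\UU_0}R(\A)<\min_{\A\in\UU_1}R(\A).
\]
\end{theorem}

In particular, the best $M$-subset contains every active input. As in Xiong (2014), so does any $M$-subset that fits at least as well as some member of $\UU_0$.

Our proof shows that Assumptions \ref{as:3} and \ref{as:4} can be replaced by a single weaker inequality, which applies at each $n$.

\begin{theorem}\label{th:finite}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and put
\[
\kappa_n=14\sqrt M\,\eta_n+18\sqrt M\,C_{1n}\Delta_{p_0+1,n}+216\,MC_{2n}\Delta_{2,n}.
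\]
If $\kappa_n<s$, then $G_n\ge s(s-\kappa_n)>0$.
\end{theorem}

The three terms of $\kappa_n$ grow with $M$ like $M^{1/2}$, $M^{1/2}$, and $M$. The corresponding terms of $\zeta_{2n}$ grow like $M^3$, $M^3$, and $M^6$.

For random designs, no condition on variation or discrepancy is needed.

\begin{assumption}\label{as:5}
The entries of $\X$ are independent and uniform on $[0,1)$.
\end{assumption}

\begin{theorem}\label{th:random}
Let Assumptions \ref{as:1} and \ref{as:5} hold. If $\eta_n\le\tau$, then
\[
P(G_n>0)\ge1-5p^2\exp\left(-\frac{n\tau^2}{2178\,M^2C_{2n}^2}\right).
\]
Hence $P(G_n>0)\to1$ if $\eta_n\le\tau$ for large $n$ and $M^2C_{2n}^2\log p=o(n)$.
\end{theorem}

This contains Theorem 4 of LCX. Its hypotheses include that $M$ is fixed, $\eta_n\to0$, $C_{2n}=O(n^{\gamma_5})$, and $\log p=O(n^{\gamma_{10}})$ with $2\gamma_5+\gamma_{10}<1$.

\section{Other basis functions}

LCX also suggest regressing on $b(x_1),\ldots,b(x_p)$ for a nonconstant $b\in C[0,1]$, in order to detect inputs with no linear effect. The same proof covers this procedure. Let $u_j$ be $b(x_j)$ standardized to mean zero and variance one, and let $B=\max|u_1|\ge1$. In the definition of $R(\A)$, let $h$ range over the span of $1$ and $u_j$, $j\in\A$. Replace the second part of Assumption \ref{as:1} by $\min_{j\in\A_0}|I(fu_j)|>s$ for a constant $s>0$.

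Theorem \ref{th:bla} and Lemma \ref{le:key} below then hold with the same proofs. In the proof of Theorem \ref{th:random}, the bounds become $\mu\le B^2t$ and $\nu\le BC_{2n}t$, and the choice $t=s/(26B^2MC_{2n})$ gives $\varepsilon\le2\eta_n+s/2$. Under Assumption \ref{as:5}, therefore, $P(G_n>0)\to1$ whenever $\eta_n\to0$ and $M^2C_{2n}^2\log p=o(n)$.

\section{Discussion}

Two features shorten the proof. We treat all competing functions $h$ at once, so the least squares estimators never have to be located. We also subtract the two losses before approximating them, so $f^2$ cancels.

The cancellation avoids a gap in the arXiv version of LCX. There the Koksma--Hlawka inequality is invoked to bound $|L((\tf-g)^2)|$ by $\Delta_{p_0,n}V_{1n}$, although $V_{1n}$ is the variation of $\tf-g$ and not of its square. Such a bound cannot hold in general: multiplying $f$ and $\tf$ by $c>0$ multiplies the error by $c^2$ and the bound by $c$. Our argument needs no such estimate, and shows that their theorem is true as stated.

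We have not optimized the constants. For bounded simulators, Theorem \ref{th:random} allows $M=o(\sqrt{n/\log p})$, which falls short of the practical choice $M=n/\log n$ of Fan and Lv (2008).

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Variation and discrepancy}

\begin{definition}[see Owen 2005]
The Vitali variation of a function on a cube is the supremum of $\sum_J|\Delta_J|$ over finite partitions into boxes $J$, where $\Delta_J$ is the alternating sum of its values at the vertices of $J$. For $w$ on $[0,1]^q$, $V_{HK}(w)$ is the sum, over nonempty $S\subset\{1,\ldots,q\}$, of the Vitali variations of $w$ on the faces $\{\bx:x_j=1\text{ for }j\notin S\}$.
\end{definition}

Variables on which $w$ does not depend leave $V_{HK}(w)$ unchanged. Summing over all faces of the cube would only enlarge $V_{HK}$, so our results hold under that convention too.

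\begin{definition}
The $L_\infty$ discrepancy of $n$ points in $[0,1]^q$ with empirical distribution function $F_n$ is $\delta=\sup_{\bt\in[0,1]^q}|F_n(\bt)-t_1\cdots t_q|$.
\end{definition}

Setting a coordinate of $\bt$ equal to $1$ shows that deleting a column cannot increase the discrepancy.

\subsection{Lemmas}

The first lemma is classical. We include the usual proof by summation by parts, so that Theorem \ref{th:main} depends on no outside result.

\begin{lemma}[Koksma--Hlawka inequality; Hlawka 1961]\label{le:kh}
For $w\in C[0,1]^q$ and a design in $[0,1]^q$ with discrepancy $\delta$, we have $|L(w)|\le\delta\,V_{HK}(w)$.
\end{lemma}

\begin{proof}
Let $w_m(\bx)=w(\lceil mx_1\rceil/m,\ldots,\lceil mx_q\rceil/m)$. For $\bt\in\{0,1/m,\ldots,1\}^q$, put $c_{\bt}=\big[\prod_{j:t_j<1}(1-T_j)w\big](\bt)$, where $T_j$ increases the $j$th argument by $1/m$. Telescoping in each coordinate gives $w_m(\bx)=\sum_{\bt}c_{\bt}1\{\bx\le\bt\}$. The term with $\bt=(1,\ldots,1)$ is constant, so $L$ annihilates it. Up to sign, the other $c_{\bt}$ are the alternating sums over the grid cells of the faces in Definition 1. Hence $|L(w_m)|\le\delta\,V_{HK}(w)$. Finally, $w_m\to w$ uniformly as $m\to\infty$.
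\end{proof}

\begin{lemma}\label{le:key}
Let Assumption \ref{as:1} hold. For an arbitrary design, put
\[
\mu=\max_{0\le j,k\le p}|L(u_ju_k)|,\qquad \nu=\max_{0\le j\le p}|L(fu_j)|,
\]
and $\varepsilon=2\eta_n+2\sqrt{3M}\,\nu+9MC_{2n}\mu$. If $\varepsilon<s$, then $G_n\ge s(s-\varepsilon)$.
\end{lemma}

\begin{proof}
We use Theorem \ref{th:bla} throughout. Let $h$ be any affine function of the inputs in some $\A\in\UU_1$, and write $d=g-h=\sum_j\theta_ju_j$. For $j\in\A_0\setminus\A$ we have $\theta_j=a_j$, so $\|d\|>s$.

Each of $d$ and $g$ has at most $1+p_0+M\le3M$ nonzero coefficients. By the Cauchy--Schwarz inequality, the absolute values of these coefficients sum to at most $\sqrt{3M}\|d\|$ and $\sqrt{3M}C_{2n}$, respectively. Therefore
\[
|L(d^2)|\le3M\mu\|d\|^2,\quad |L(fd)|\le\sqrt{3M}\,\nu\|d\|,\quad |L(gd)|\le3MC_{2n}\mu\|d\|.
\]
Also $|I((f-g)d)|=|\sum_{j>p_0}a_j\theta_j|\le\eta_n\|d\|$. Applying $Q=I+L$ to \eqref{eq:square} gives
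\begin{align*}
&Q\big((f-h)^2\big)-Q\big((f-g)^2\big)\\
&\qquad=\|d\|^2+L(d^2)+2I\big((f-g)d\big)+2L(fd)-2L(gd)\\
&\qquad\ge\|d\|\Big\{(1-3M\mu)\|d\|-2\eta_n-2\sqrt{3M}\,\nu-6MC_{2n}\mu\Big\}.
\end{align*}
Since $\varepsilon<s<C_{2n}$, we have $3M\mu<1$, and so
\[
(1-3M\mu)\|d\|\ge(1-3M\mu)s\ge s-3MC_{2n}\mu.
\]
The expression in braces is thus at least $s-\varepsilon>0$. Minimizing over $h$ gives $R(\A)\ge Q((f-g)^2)+s(s-\varepsilon)$ for every $\A\in\UU_1$. For $\A\in\UU_0$, the function $g$ is itself an admissible fit, so $R(\A)\le Q((f-g)^2)$.
\end{proof}

The same estimate gives $Q(h^2)\ge(1-3M\mu)\|h\|^2>0$ for every nonzero affine function $h$ of $M$ inputs. So the least squares coefficients, in terms of which LCX state their theorem, are uniquely defined whenever $\varepsilon<s$.

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{th:bla}]
For $j\ge1$ we have $a_j=\sqrt{12}\,\{I(x_jf)-I(f)/2\}$, which gives the first claim and $\|g\|>s$. For $j>p_0$, the function $\tf$ does not depend on $x_j$, so $a_j=I((f-\tf)u_j)$. Bessel's inequality now gives $\sum_{j>p_0}a_j^2\le\|f-\tf\|^2\le\eta_n^2$ and $\|g\|\le\|f\|\le C_{2n}$.
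\end{proof}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:finite}]
For distinct $j,k\ge1$, the functions $1$, $u_j$, $u_j^2$, and $u_ju_k$ have Hardy--Krause variations $0$, $2\sqrt3$, $6$, and $12+6+6=24$. Lemma \ref{le:kh} gives
\[
\mu\le24\Delta_{2,n}.
\]
Next write $fu_0=\tf+(f-\tf)$ and $fu_j=\sqrt3\,(2x_j\tf-\tf)+(f-\tf)u_j$ for $j\ge1$. The functions $\tf$ and $x_j\tf$ involve the active inputs and at most one other, and $|(f-\tf)u_j|\le\sqrt3\,\eta_n$. Lemma \ref{le:kh} gives
\[
\nu\le3\sqrt3\,C_{1n}\Delta_{p_0+1,n}+2\sqrt3\,\eta_n.
\]
These two bounds yield $\varepsilon\le\kappa_n$, and Theorem \ref{th:finite} follows from Lemma \ref{le:key}.

Since $(M+1)^2\ge4M$ and $9M+1\ge10$, we have $K_M\ge40M$. Comparing term by term shows that $\kappa_n\le\zeta_{2n}$. All terms on the right side of Assumption \ref{as:4} are nonnegative, so for large $n$,
\[
\kappa_n^2\le\zeta_{2n}^2\le\rho_{2n}<12\tau^2=s^2.
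\]
Theorem \ref{th:main} now follows from Theorem \ref{th:finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
For independent uniform design points and $|w|\le c$, Hoeffding's (1963) inequality states that $P(|L(w)|>ct)\le2e^{-nt^2/2}$ for $t>0$. Apply it to the $(p+1)(p+4)/2$ functions $u_ju_k$ $(0\le j\le k\le p)$ and $fu_j$ $(0\le j\le p)$, which are bounded by $3$ and $\sqrt3\,C_{2n}$, respectively. Since $(p+1)(p+4)\le5p^2$ for $p\ge2$, with probability at least $1-5p^2e^{-nt^2/2}$ we have $\mu\le3t$ and $\nu\le\sqrt3\,C_{2n}t$. Take $t=\tau/(33MC_{2n})$. On this event,
\[
\varepsilon\le2\tau+(6\sqrt M+27M)C_{2n}t\le3\tau<s,
\]
and Lemma \ref{le:key} gives $G_n>0$. If $M^2C_{2n}^2\log p=o(n)$, then $nt^2/\log p\to\infty$, so the failure probability tends to zero.
\end{proof}

\section*{References}
\begin{description}
\item B\"uhlmann, P., and van de Geer, S. (2015), ``High-Dimensional Inference in Misspecified Linear Models,'' \textit{Electronic Journal of Statistics}, 9, 1449--1473.
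\item Donoho, D. L., Elad, M., and Temlyakov, V. N. (2006), ``Stable Recovery of Sparse Overcomplete Representations in the Presence of Noise,'' \textit{IEEE Transactions on Information Theory}, 52, 6--18.
\item Fan, J., and Lv, J. (2008), ``Sure Independence Screening for Ultrahigh Dimensional Feature Space,'' \textit{Journal of the Royal Statistical Society, Series B}, 70, 849--911.
\item Guo, Y., Zhu, Z., and Fan, J. (2020), ``Best Subset Selection Is Robust Against Design Dependence,'' arXiv:2007.01478.
\item Hlawka, E. (1961), ``Funktionen von beschr\"ankter Variation in der Theorie der Gleichverteilung,'' \textit{Annali di Matematica Pura ed Applicata}, 54, 325--333.
\item Hoeffding, W. (1963), ``Probability Inequalities for Sums of Bounded Random Variables,'' \textit{Journal of the American Statistical Association}, 58, 13--30.
\item Li, C., Chen, D., and Xiong, S. (2020), ``Linear Screening for High-Dimensional Computer Experiments,'' arXiv:2006.07640.
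\item Migliorati, G., and Nobile, F. (2015), ``Analysis of Discrete Least Squares on Multivariate Polynomial Spaces With Evaluations at Low-Discrepancy Point Sets,'' \textit{Journal of Complexity}, 31, 517--542.
\item Morris, M. D. (1991), ``Factorial Sampling Plans for Preliminary Computational Experiments,'' \textit{Technometrics}, 33, 161--174.
\item Owen, A. B. (2005), ``Multidimensional Variation for Quasi-Monte Carlo,'' in \textit{Contemporary Multivariate Analysis and Design of Experiments}, eds. J. Fan and G. Li, World Scientific.
\item Raskutti, G., Wainwright, M. J., and Yu, B. (2011), ``Minimax Rates of Estimation for High-Dimensional Linear Regression Over $\ell_q$-Balls,'' \textit{IEEE Transactions on Information Theory}, 57, 6976--6994.
\item Santner, T. J., Williams, B. J., and Notz, W. I. (2018), \textit{The Design and Analysis of Computer Experiments}, 2nd ed., Springer.
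\item Xiong, S. (2014), ``Better Subset Regression,'' \textit{Biometrika}, 101, 71--84.
\item Xu, C., and Chen, J. (2014), ``The Sparse MLE for Ultrahigh-Dimensional Feature Screening,'' \textit{Journal of the American Statistical Association}, 109, 1257--1269.
\end{description}
\end{document}
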